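\documentclass[preprint,12pt]{elsarticle}
\biboptions{square,numbers}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\journal{~}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Far}{\mathsf{far}}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\begin{frontmatter}

\title{The Complexity of Even-if Explanations:\\ One Recurrence and Two Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A semifactual explanation shows how much of an input can be altered without altering a classifier's decision. Alfano et al.\ showed that the associated decision problem is polynomial for perceptrons and for free binary decision diagrams, and NP-complete for multilayer perceptrons. We give a short, self-contained proof. A single recurrence settles both tractable cases, and an explicit network with two hidden neurons settles hardness. The same two tools yield the known results on counterfactuals and on explanations with preferences. We also obtain a direct reduction from semifactuals to counterfactuals, which the original paper left open.
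\end{abstract}

\end{frontmatter}

\section{Introduction}

People make sense of an outcome partly by imagining changes that would not have affected it, a habit that psychologists call semifactual thinking~\cite{McCloy}. A traveller who finds that his flight was cancelled may reflect that even if he had left home earlier, he would not have flown. In explainable AI, such statements show a user how much room a decision leaves~\cite{Aryal}. They complement counterfactuals, which show what it takes to overturn the decision.

\begin{example}\label{ex:intro}\rm
A letting agency describes an applicant by three binary features: having a permanent job, having a guarantor, and owning a pet. It accepts $\y$ when $3y_1+2y_2-y_3-1\geq 0$. The applicant $\x=[1,1,0]$ is accepted. She would be accepted \emph{even if} she had a pet and no guarantor, or a pet and no permanent job. Changing all three features leads to rejection, so two changes are the most she can afford.\hfill$\Box$
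\end{example}

Alfano, Greco, Mandaglio, Parisi, Shahbazian and Trubitsyna~\cite{Alfano} formalized this question as \textsc{Maximum Change Allowed} (\textsc{MCA}). Their main theorem says that it is tractable for perceptrons and free binary decision diagrams (FBDDs), but NP-complete for multilayer perceptrons (MLPs). Their argument has three unrelated parts: a translation to a knapsack problem that is solved greedily, a computation over subdiagrams, and a reduction from \textsc{Independent Set}.

\paragraph{Contributions}
The theorem is theirs, and our main contribution is a simpler proof.
\begin{itemize}
\item We treat perceptrons and FBDDs together, by viewing a perceptron as a chain-shaped diagram with weighted edges. One recurrence then suffices, with no knapsack formulation, sorting or exchange argument.
\item We prove hardness with a network that fits on one line. It has two hidden neurons, and the query only asks whether any change at all is allowed. No simulation of formulas or circuits is involved.
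\item We derive the other complexity results of~\cite{Alfano} from these two tools, and we reduce semifactuals to counterfactuals without modifying the model.
\end{itemize}
The complete proof of the main theorem follows the statement of Theorem~\ref{thm:main}. The only external result it uses is the NP-hardness of \textsc{Subset Sum}.

\section{Preliminaries}

\paragraph{Classification Models}
We work in the setting of~\cite{Alfano,Barcelo}. A \emph{model} $\M$ assigns a class in $\{0,1\}$ to each \emph{instance} in $\{0,1\}^n$. We write $d$ for the Hamming distance, and $\zero$ and $\one$ for the two constant instances. Let $\relu(q)=\max(0,q)$, and let $\step(q)$ be $1$ for $q\geq0$ and $0$ for $q<0$.

An \emph{FBDD} is a rooted acyclic directed graph whose leaves carry classes. Each other node tests a feature and has a $0$-edge and a $1$-edge, possibly with the same endpoint. No path from the root to a leaf tests a feature twice. An instance $\y$ follows the path $p_\y$ that starts at the root and takes the $y_i$-edge whenever feature $i$ is tested. The leaf it reaches gives $\M(\y)$.

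A \emph{perceptron} is a model $\M(\y)=\step(\mathbf{w}\cdot\y+b)$. An \emph{MLP} is a composition of affine maps, in which each map but the last is followed by coordinatewise $\relu$, and the last by $\step$. All coefficients are rational and written in binary. Each of these models can be evaluated in polynomial time. (For an MLP, keep each layer over a common denominator: a layer then adds only polynomially many bits.)

\paragraph{Complexity Classes}
The classes PTIME, NP and coNP have their usual meaning, and hardness refers to polynomial-time many-one reductions. An input to \textsc{Subset Sum} consists of positive integers $a_1,\dots,a_m,t$ in binary, and the question is whether some subset of the $a_i$ has sum $t$. This problem is NP-complete~\cite[Problem SP13]{GJ}.

\section{Even-if Explanations}\label{sec:main}

The two kinds of explanation, and their decision problems, are as follows.

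\begin{definition}[\cite{Alfano}]
A \emph{counterfactual} of $\x$ is an instance nearest to $\x$ among those of class $1-\M(\x)$. A \emph{semifactual} of $\x$ is an instance farthest from $\x$ among those of class $\M(\x)$.
\end{definition}

\begin{problem}[\textsc{Minimum Change Required}, \textsc{MCR}~\cite{Barcelo}]
On input $(\M,\x,k)$ with $k\in\mathbb{N}$, decide whether some $\y$ has $\M(\y)\neq\M(\x)$ and $d(\x,\y)\leq k$.
\end{problem}

\begin{problem}[\textsc{Maximum Change Allowed}, \textsc{MCA}~\cite{Alfano}]
On input $(\M,\x,k)$ with $k\in\mathbb{N}$, decide whether some $\y$ has $\M(\y)=\M(\x)$ and $d(\x,\y)\geq k$.
\end{problem}

The next statement is Theorem~2 of~\cite{Alfano}, strengthened by its last clause.

\begin{theorem}\label{thm:main}
On FBDDs and on perceptrons, \textsc{MCA} is decidable in polynomial time. On MLPs it is NP-complete, even with $k=1$ and a single hidden layer of two neurons.
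\end{theorem}

\begin{proof}
(FBDD and perceptron). We decide the query $\Far(\x,k,c)$, which asks whether some $\y$ of class $c$ has $d(\x,\y)\geq k$. \textsc{MCA} is the case $c=\M(\x)$. We may assume $0\leq k\leq n$.

View $\M$ as an FBDD with weights $\omega$ on its edges and leaves, such that $\M(\y)=\step(s(\y))$, where $s(\y)$ is the total weight of $p_\y$, leaf included. For an FBDD, put $-1$ on the leaves of class $0$, and $0$ everywhere else. For a perceptron, take a chain $u_1,\dots,u_{n+1}$ whose leaf $u_{n+1}$ has weight $b$. The node $u_i$ tests feature $i$, and its $0$-edge and $1$-edge both lead to $u_{i+1}$, with weights $0$ and $w_i$.

Give cost $1$ to the $x_i$-edge of each node that tests feature $i$, and cost $0$ to the other edge. A root-to-leaf path $p$ tests no feature twice, so some instance follows it. The farthest such instance from $\x$ flips every untested feature, and lies at distance $n-\cost(p)$. Hence
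\begin{equation}\label{eq:paths}
\{p_\y : d(\x,\y)\geq k\}=\{\text{root-to-leaf paths of cost at most } n-k\}.
\end{equation}
Let $T(u,r)$ be the largest weight of a path of cost at most $r$ from $u$ to a leaf, or $-\infty$ if there is none. For $r<0$ it is $-\infty$. For $r\geq 0$ it is $\omega(u)$ at a leaf, and at any other node the choice of the first edge gives
\begin{equation}\label{eq:rec}
T(u,r)=\max_{e\colon u\to v}\ \bigl\{\omega(e)+T(v,\,r-\cost(e))\bigr\}.
\end{equation}
Fill in this table for $0\leq r\leq n$, from the leaves upward. Each finite entry is a sum of at most $n+1$ weights, so this takes polynomial time. By~\eqref{eq:paths}, $T(\mathrm{root},n-k)$ is the largest value of $s(\y)$ subject to $d(\x,\y)\geq k$. Using $\min$ and $+\infty$ instead gives the smallest. Since $\step$ is monotone, $\Far(\x,k,c)$ holds iff $\step$ sends one of these two values to $c$.

\smallskip\noindent
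(MLP). The instance $\y$ is an NP certificate. For hardness, take an input to \textsc{Subset Sum}, let $n=m+1$ and $\ell(\y)=a_1y_1+\dots+a_my_m-t\,y_n$, and define
\begin{equation}\label{eq:net}
\N(\y)=\step\bigl(-\relu(\ell(\y))-\relu(-\ell(\y))\bigr)=\step\bigl(-|\ell(\y)|\bigr).
\end{equation}
Thus $\N(\y)=1$ iff $\ell(\y)=0$, and in particular $\N(\zero)=1$. So \textsc{MCA} on $(\N,\zero,1)$ asks whether $\ell(\y)=0$ for some $\y\neq\zero$. As the $a_i$ are positive, such a $\y$ must have $y_n=1$. It therefore exists iff some subset of the $a_i$ has sum $t$.
\end{proof}

\begin{example}\rm
In Example~\ref{ex:intro}, the $1$-edges of the chain have weights $3,2,-1$, and the leaf has weight $-1$. The pairs $(T(u,0),T(u,1))$ at $u_4,u_3,u_2,u_1$ are $(-1,-1)$, $(-2,-1)$, $(-2,0)$, $(-2,1)$. As $T(u_1,0)<0\leq T(u_1,1)$, three changes are not allowed and two are.\hfill$\Box$
\end{example}

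The number of neurons cannot be lowered unless $\mathrm{PTIME}=\mathrm{NP}$. With one hidden neuron the output is a monotone function of an affine form, so the first half of the proof applies. Hardness for small weights is just as quick, if more neurons are permitted. For a graph with vertices $1,\dots,n$ and edge set $E\neq\emptyset$, the network
\[
\y\mapsto\step\Bigl(-\sum_{\{i,j\}\in E}\relu(y_i+y_j-1)\Bigr)
\]
accepts exactly the indicator vectors of independent sets. At $\x=\zero$, \textsc{MCA} is then the NP-complete question~\cite{GJ} of whether there is an independent set of size at least $k$.

The authors of~\cite{Alfano} report that they see no natural reduction between \textsc{MCA} and \textsc{MCR}. One is provided by the \emph{antipode} $\bar\x=\one-\x$. In each feature, an instance $\y$ differs from exactly one of $\x$ and $\bar\x$, so
\begin{equation}\label{eq:anti}
d(\x,\y)+d(\bar\x,\y)=n.
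\end{equation}

\begin{proposition}\label{prop:anti}
Let $\M$ be any model. If $\M(\bar\x)=\M(\x)$, then $\bar\x$ is the only semifactual of $\x$. Otherwise the semifactuals of $\x$ are exactly the counterfactuals of $\bar\x$, and for $0\leq k\leq n$, \textsc{MCA} on $(\M,\x,k)$ has the same answer as \textsc{MCR} on $(\M,\bar\x,n-k)$.
\end{proposition}

\begin{proof}
Only $\bar\x$ is at distance $n$ from $\x$, which proves the first claim. In the second case, $\M(\y)=\M(\x)$ is equivalent to $\M(\y)\neq\M(\bar\x)$, and~\eqref{eq:anti} gives the rest.
\end{proof}

The classification of counterfactual queries now follows as well.

\begin{corollary}[{\cite[Proposition 5]{Barcelo}}]\label{cor:mcr}
\textsc{MCR} is decidable in polynomial time on FBDDs and on perceptrons, and is NP-complete on MLPs.
\end{corollary}

\begin{proof}
By~\eqref{eq:anti}, \textsc{MCR} is the query $\Far(\bar\x,n-k,1-\M(\x))$. For MLPs, $\y$ is again a certificate. Before building $\N$, append the number $t+1$ to the $a_i$. It belongs to no solution and ensures that $\N(\one)=0$. By Proposition~\ref{prop:anti}, \textsc{MCR} on $(\N,\one,n-1)$ has the same answer as \textsc{MCA} on $(\N,\zero,1)$.
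\end{proof}

\section{Preferences over Explanations}

Alfano et al.\ also let a user rank explanations, by rules adapted from answer set optimization~\cite{Brewka}. Their results on this framework need no further tools.

\paragraph{Syntax}
A \emph{literal} is a condition $y_i=0$ or $y_i=1$. A \emph{rule} $\kappa$ has a head $\varphi_1\succ\dots\succ\varphi_h$ of $h\geq2$ distinct literals, and a body, which is a possibly empty conjunction of literals.

\paragraph{Semantics}
The \emph{degree} $\delta(\y,\kappa)$ is $1$ if $\y$ falsifies the body. Otherwise it is the least $j$ such that $\y$ satisfies $\varphi_j$, or $+\infty$ if there is none. Given a set of rules, $\z\sqsupset\y$ means that $\delta(\z,\kappa)\leq\delta(\y,\kappa)$ for every rule, with strict inequality for at least one.

\paragraph{Computational Complexity}
The task is to verify that an explanation is optimal.

\begin{problem}[\textsc{cb-MCA} and \textsc{cb-MCR}~\cite{Alfano}]
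The input is a model $\M$, a set of rules, and instances $\x,\y$ of the same class (resp., of different classes). Decide whether it is true that no $\z$ in the class of $\y$ is farther from (resp., nearer to) $\x$ than $\y$ is, or is equally far and satisfies $\z\sqsupset\y$.
\end{problem}

The restrictions to a single rule with empty body are called \textsc{cbl-MCA} and \textsc{cbl-MCR}. The following collects Theorems~3 and~4 and the last four columns of Table~1 in~\cite{Alfano}.

\begin{theorem}
All four problems are in coNP on each of the three model classes, and are coNP-complete on MLPs. On FBDDs and on perceptrons, \textsc{cbl-MCA} and \textsc{cbl-MCR} are in PTIME.
\end{theorem}

\begin{proof}
Let $\mathbf{o}=\x$ for semifactuals and $\mathbf{o}=\bar\x$ for counterfactuals, and put $c=\M(\y)$ and $k=d(\mathbf{o},\y)$. By~\eqref{eq:anti}, in both cases the answer is negative iff some $\z$ of class $c$ satisfies
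\[
d(\mathbf{o},\z)\geq k+1,\qquad\text{or}\qquad d(\mathbf{o},\z)\geq k\ \text{ and }\ \z\sqsupset\y .
\]
Such a $\z$ can be checked in polynomial time, which gives membership in coNP.

\smallskip\noindent
(FBDD and perceptron). The first alternative is $\Far(\mathbf{o},k+1,c)$. For a single rule $\kappa$ with empty body, $\z\sqsupset\y$ holds iff $\z$ satisfies a head literal $\varphi_j$ with $j<\delta(\y,\kappa)$. For each such literal, say $z_i=\beta$, fix feature $i$ to $\beta$: add $w_i\beta$ to the bias of the perceptron, or bypass each FBDD node testing $i$ along its $\beta$-edge. Then ask $\Far$ on the remaining features, with $k-|o_i-\beta|$ in place of $k$.

\smallskip\noindent
(MLP). Take $\N$ as in Corollary~\ref{cor:mcr}, the instance $\y=\zero$, and the single rule $(y_1=0)\succ(y_2=0)$. The degree of $\y$ is $1$, so $\z\sqsupset\y$ never holds. Use $\x=\zero$ for semifactuals and $\x=\one$ for counterfactuals. In both cases $\mathbf{o}=\zero$, $k=0$ and $c=1$. The answer is therefore negative iff $\N$ accepts a nonzero instance, that is, iff the \textsc{Subset Sum} input is positive.
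\end{proof}

\section{Final Discussion}

\noindent\textbf{Related work.}
Barcel\'o et al.~\cite{Barcelo} proposed comparing model classes by the complexity of explanation queries. For \textsc{MCR} they use a greedy argument on perceptrons, and on FBDDs a bottom-up computation that they trace to Shih et al.~\cite{Shih}. Their hardness proof encodes \textsc{Vertex Cover} as a formula and compiles the formula into a network. The proof sketch for \textsc{MCA} in~\cite{Alfano} has the same three-part plan. We know of no other proof of that theorem, and the survey~\cite{Artelt} lists no other source for it. Combining Proposition~\ref{prop:anti} with~\cite{Barcelo} would give the upper bounds too, but would inherit the two separate algorithms.

Our ingredients have precedents. Charging the edges that agree with $\x$ is the device of Algorithm~2 in~\cite{Alfano}, where it is used for FBDDs only. Diagrams with additive weights, which represent linear forms by chains, go back to Lai and Sastry~\cite{Lai}. Recurrence~\eqref{eq:rec} is the classical one for paths under a budget~\cite{Joksch}, and identity~\eqref{eq:anti} is folklore. The closest precedent for~\eqref{eq:net} is due to Amir, Bassan and Katz~\cite{Amir}, who reduce \textsc{Subset Sum} to \textsc{MCR} for a perceptron constrained by a second perceptron; see~\cite{Bassan} for related reductions on ensembles. What we add is the observation that one recurrence covers both tractable classes, the two-neuron reduction for \textsc{MCA}, and Proposition~\ref{prop:anti}.

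\medskip
\noindent\textbf{Limitations.}
The common algorithm is slower than the specialized ones. It stores $n+1$ entries per node, so on a perceptron it performs $O(n^2)$ arithmetic operations, where sorting needs $O(n\log n)$. As in~\cite{Alfano}, features are binary, and for unrestricted preferences on FBDDs and perceptrons only the coNP upper bound is proved.

\medskip
\noindent\textbf{Conclusions.}
The gap between the model classes has a short explanation. A perceptron or an FBDD compares the weight of a path with a threshold, so the extreme weights decide every query considered in Section~\ref{sec:main}. Two hidden neurons can test whether a weight hits an exact value, and that is already \textsc{Subset Sum}.

\begin{thebibliography}{10}

\bibitem{McCloy}
R.~McCloy, R.~M.~J. Byrne, Semifactual ``even if'' thinking, Thinking \& Reasoning 8 (2002) 41--67.

\bibitem{Aryal}
S.~Aryal, M.~T. Keane, Even if explanations: Prior work, desiderata \& benchmarks for semi-factual XAI, in: Proceedings of IJCAI, 2023, pp. 6526--6535.

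\bibitem{Alfano}
G.~Alfano, S.~Greco, D.~Mandaglio, F.~Parisi, R.~Shahbazian, I.~Trubitsyna, Even-if explanations: Formal foundations, priorities and complexity, in: Proceedings of AAAI, 2025. Numbering refers to arXiv:2401.10938.

\bibitem{Barcelo}
P.~Barcel\'o, M.~Monet, J.~P\'erez, B.~Subercaseaux, Model interpretability through the lens of computational complexity, in: Proceedings of NeurIPS, 2020. arXiv:2010.12265.

\bibitem{GJ}
M.~R. Garey, D.~S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W.~H. Freeman, 1979.

\bibitem{Brewka}
G.~Brewka, I.~Niemel\"a, M.~Truszczy\'nski, Answer set optimization, in: Proceedings of IJCAI, 2003, pp. 867--872.

\bibitem{Shih}
A.~Shih, A.~Choi, A.~Darwiche, Formal verification of Bayesian network classifiers, in: Proceedings of the International Conference on Probabilistic Graphical Models, 2018.

\bibitem{Artelt}
A.~Artelt, M.~Olsen, K.~Tierney, On the hardness of computing counterfactual and semi-factual explanations in XAI, Transactions on Machine Learning Research (2025). arXiv:2601.09455.

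\bibitem{Lai}
Y.-T. Lai, S.~Sastry, Edge-valued binary decision diagrams for multi-level hierarchical verification, in: Proceedings of the Design Automation Conference, 1992, pp. 608--613.

\bibitem{Joksch}
H.~C. Joksch, The shortest route problem with constraints, Journal of Mathematical Analysis and Applications 14 (1966) 191--197.

\bibitem{Amir}
G.~Amir, S.~Bassan, G.~Katz, Hard to explain: On the computational hardness of in-distribution model interpretation, in: Proceedings of ECAI, 2024. arXiv:2408.03915.

\bibitem{Bassan}
S.~Bassan, G.~Amir, M.~Zehavi, G.~Katz, What makes an ensemble (un) interpretable?, 2025. arXiv:2506.08216.

\end{thebibliography}

\end{document}
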